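# Group Consensus under Nonnegative Directed Graphs: An Eigenvalue Sector from the Quotient Graph and the Cluster Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—Group consensus of identical linear agents is governed by the Laplacian eigenvalues transversal to the group consensus manifold. Under the inter-cluster common influence condition, cluster spanning trees are known to place these eigenvalues in the open right half-plane. This paper determines how far the half-plane can be narrowed. Under common influence, every Laplacian eigenvalue satisfies $|\mathrm{Im}\,\lambda|\le 16d(1+\kappa)\,\mathrm{Re}\,\lambda$, where $d$ is the largest cluster size and $\kappa$ is the sector constant of the quotient graph. The number of agents and the links of individual agents do not enter. The bound is optimal up to an absolute constant, and the exact worst case is found for clusters of two agents. An example shows that $\kappa$ cannot be replaced by a sector containing the eigenvalues of the quotient graph. For harmonic oscillators with a Riccati gain, the results show when the usual lower bound on the coupling strength can be dropped.

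**Index Terms**—Group consensus; coupled linear systems; quotient graph; Laplacian eigenvalues

## I. Introduction

In the group consensus problem, a multi-agent system (MAS) is divided into clusters, and only agents of the same cluster are required to agree. For nonnegative edge weights, the standard hypothesis is the *inter-cluster common influence* condition [2], [3]. It makes the clustering an external equitable partition, so that the interactions among clusters are described by a quotient graph [4].

Liu and Wong [1] settled the feasibility of this problem for identical linear agents. They split the Laplacian into the Laplacian of the quotient graph and a transversal part $\hat{\mathcal L}$. They then proved that all eigenvalues of $\hat{\mathcal L}$ have positive real parts exactly when the graph contains cluster spanning trees. Their Riccati gain achieves group consensus once the coupling strength exceeds a threshold. Whether a given gain needs any threshold depends on the arguments of these eigenvalues. It is therefore natural to ask whether the quotient graph keeps them a definite angle away from the imaginary axis.

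The known angular bounds concern the full graph. Dmitriev and Dynkin [5] proved $|\mathrm{Im}\,\lambda|\le\cot(\pi/L)\,\mathrm{Re}\,\lambda$ for Laplacians of order $L$; see also [6]. Kellogg and Stephens [7] replaced $L$ by the length of the longest directed cycle. Recent refinements use cycle affinities, edge asymmetries and winding numbers [8]–[10], and the essential phase of the Laplacian gives a bound through its numerical range [11]. None of these results uses a clustering. The sectors in [5], [7], [8], [11] can widen to the half-plane as the network grows, even if the quotient graph is a path and each cluster has two agents (Remark 2).

Under common influence, this paper presents the following results.

a) All Laplacian eigenvalues lie in a sector determined by the largest cluster size $d$ and the sector constant of the quotient graph (Theorems 1 and 2). For an undirected quotient graph, the sector depends on $d$ alone.

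b) Fix the edges, but not the weights, of a weakly connected quotient graph whose longest cycle has length $c\ge2$, and let all clusters have size $d\ge2$. The worst ratio $|\mathrm{Im}\,\lambda|/\mathrm{Re}\,\lambda$ lies between $cd/4$ and $11cd$, and equals $\cot(\pi/2c)$ when $d=2$ (Theorem 3). In contrast, confining the eigenvalues of the quotient graph to a narrow sector gives no bound (Proposition 1).

c) For gains that are stabilizing throughout the sector, the conclusions of [1] hold at every positive coupling strength (Theorem 4). For harmonic oscillators with a Riccati gain, the graph classes in b) that need no threshold are identified exactly for $d=2$, and up to a constant factor in $cd$ otherwise (Theorem 5).

*Notation*: The imaginary unit is $\iota$, the spectrum of a matrix is $\sigma(\cdot)$, and $\otimes$ is the Kronecker product. For a $2\pi$-periodic function $g(\theta)$, $\langle g\rangle$ is its mean and $\hat g(\nu)=\langle ge^{-\iota\nu\theta}\rangle$.

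## II. Problem Statement

Consider $L$ agents with dynamics $\dot x_l=Ax_l+Bu_l$, where $x_l\in\mathbb R^n$. They are partitioned into clusters $\mathcal C_1,\ldots,\mathcal C_N$, the largest of which has $d$ agents.

### A. The Group Consensus Problem

The inputs are $u_l=\delta K\sum_k w_{lk}(x_k-x_l)$. Here $\delta>0$ is the coupling strength, $K$ is a real gain matrix, and $w_{lk}\ge0$ is the weight of the link from agent $k$ to agent $l$. Let $\mathcal G$ be the digraph with these weights and $\mathcal L$ its Laplacian, so that $(\mathcal Lv)_l=\sum_kw_{lk}(v_l-v_k)$. The closed loop is

$$\dot x=(I_L\otimes A-\delta\mathcal L\otimes BK)x.\tag{1}$$

**Definition 1.** The MAS (1) achieves *group consensus* if $x_l(t)-x_k(t)\to0$ for every initial state and all $l,k$ in a common cluster.

### B. Useful Graph Theory

Take any digraph with weights $\alpha_{ij}\ge0$, $\alpha_{ii}=0$, and let $\mathcal S$ be one of its strongly connected components. The Laplacian of the subgraph on $\mathcal S$ has a positive left null vector $\xi$. The weights $p_{ij}=\xi_i\alpha_{ij}$ are then balanced, that is, $\sum_jp_{ij}=\sum_jp_{ji}$, with all indices ranging over $\mathcal S$. For $f\in\mathbb C^{\mathcal S}$, put $\|f\|^2=\sum_i\xi_i|f_i|^2$ and

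$$\mathcal E(f)=\tfrac12\sum_{i,j}p_{ij}|f_i-f_j|^2,\qquad \mathcal J(f)=\sum_{i,j}p_{ij}\,\mathrm{Im}(\bar f_if_j).$$

Balance gives

$$\sum_{i,j}p_{ij}\bar f_i(f_i-f_j)=\mathcal E(f)-\iota\mathcal J(f).\tag{2}$$

**Definition 2.** The *sector constant* of the digraph is the least $\kappa\ge0$ such that, for every component $\mathcal S$ and every $f\in\mathbb C^{\mathcal S}$,

$$|\mathcal J(f)|\le\kappa\,\mathcal E(f).\tag{3}$$

For a strongly connected digraph, $\kappa$ is the tangent of the essential phase used in [11]. The next lemma is known; see [8] for a refinement. A pair of opposite edges counts as a cycle of length two.

**Lemma 1.** Undirected graphs and acyclic digraphs have $\kappa=0$. If the longest directed cycle has length $c\ge2$, then $\kappa\le\cot(\pi/c)$.

*Proof:* In the first two cases $p_{ij}=p_{ji}$ on each component, so $\mathcal J=0$. In general, balanced weights are a nonnegative combination of directed cycles. On a cycle of length $m\le c$, (2) is the quadratic form of a normal matrix with eigenvalues $1-e^{2\pi\iota\nu/m}$. All of these satisfy $|\mathrm{Im}\,\lambda|\le\cot(\pi/c)\,\mathrm{Re}\,\lambda$. Summing over the cycles gives (3). ∎

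### C. Assumptions

**Assumption 1** (common influence). For $i\ne j$, the sum $\alpha_{ij}=\sum_{k\in\mathcal C_j}w_{lk}$ is the same for all $l\in\mathcal C_i$.

The *quotient graph* $\mathbb G$ has nodes $1,\ldots,N$ and weights $\alpha_{ij}$. From now on, $\kappa$ denotes the sector constant of $\mathbb G$. Under Assumption 1, the vectors that are constant on every cluster form an invariant subspace of $\mathcal L$. The matrix $\hat{\mathcal L}$ of [1] represents the action of $\mathcal L$ modulo this subspace.

**Assumption 2.** $\mathcal G$ is weakly connected and contains *cluster spanning trees*: for each cluster, some node has directed paths to all agents of that cluster.

**Lemma 2** ([1]). Under Assumption 1, $\sigma(\hat{\mathcal L})\subset\sigma(\mathcal L)$. The MAS (1) achieves group consensus if and only if $A-\delta\lambda BK$ is Hurwitz for all $\lambda\in\sigma(\hat{\mathcal L})$. If Assumption 2 also holds, all eigenvalues of $\hat{\mathcal L}$ have positive real parts.

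## III. Locating the Eigenvalues

This section bounds the arguments of the eigenvalues of $\mathcal L$, and then shows how far the bounds can be improved.

Let $\lambda=a+\iota b\in\sigma(\mathcal L)$. Gershgorin's theorem gives $a\ge0$. Ordering the strongly connected components of $\mathbb G$ makes $\mathcal L$ block triangular, so $\lambda$ is an eigenvalue of the diagonal block of some component $\mathcal S$. An eigenvector $v$ of this block satisfies

$$\lambda v_l=\gamma_iv_l+\sum_{j\in\mathcal S}\sum_{k\in\mathcal C_j}w_{lk}(v_l-v_k),\qquad l\in\mathcal C_i,\ i\in\mathcal S,\tag{4}$$

where $\gamma_i=\sum_{j\notin\mathcal S}\alpha_{ij}\ge0$. In the proofs of Theorems 1 and 2, cluster indices range over $\mathcal S$.

If $v$ takes a single value $f_i$ on each cluster, then (2) and (4) give $a\|f\|^2\ge\mathcal E(f)$ and $b\|f\|^2=-\mathcal J(f)$. Hence $|b|\le\kappa a$, which is stronger than both theorems. We may therefore assume that $v$ is nonconstant on at least one cluster.

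### A. A Sector for Arbitrary Cluster Sizes

Dmitriev and Dynkin [5] studied the convex hull of all entries of an eigenvector. Here we take one convex hull for each cluster and use its support function

$$h_i(\theta)=\max_{l\in\mathcal C_i}\mathrm{Re}(e^{-\iota\theta}v_l).$$

Define $(Tf)_i=\sum_j\alpha_{ij}(f_j-f_i)+(a-\gamma_i)f_i$. By (2), every real $f$ satisfies

$$\sum_i\xi_if_i(Tf)_i\le a\|f\|^2-\mathcal E(f).\tag{5}$$

For the entrywise product of two vectors $M$ and $f$,

$$T(Mf)_i=f_i(TM)_i+\sum_j\alpha_{ij}M_j(f_j-f_i).\tag{6}$$

The following lemma removes the links of individual agents from the problem.

**Lemma 3.** Under Assumption 1, $g_i:=(Th)_i-bh_i'\ge0$ for all but finitely many $\theta$ in a period.

*Proof:* Let $h_i$ be differentiable at $\theta$, and let $l\in\mathcal C_i$ attain the maximum. Then $e^{-\iota\theta}v_l=h_i+\iota h_i'$. Multiply (4) by $e^{-\iota\theta}$ and take real parts. The left side becomes $ah_i-bh_i'$. On the right side, the terms with $k\in\mathcal C_i$ are nonnegative. For $j\neq i$, the terms with $k\in\mathcal C_j$ sum to at least $\alpha_{ij}(h_i-h_j)$. ∎

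For a bounded periodic function $g$, define the analytic function

$$\mathcal Kg(z)=2e\sum_{\nu\ge1}(1-\nu^2)\hat g(\nu)z^\nu,\qquad|z|<1.$$

The factor $2e$ is chosen to keep the final constant small. Analytic functions will be evaluated at $z=e^{-\tau+\iota\theta}$ with $\tau>0$, and means are taken over $\theta$. Write

$$\Gamma=\frac{2e}{\tau^2},\qquad\rho(\zeta)=\sqrt{1+|\zeta|^2},\qquad U(\zeta)=\frac{\zeta}{\rho(\zeta)}.$$

The next two lemmas are proved in the Appendix.

**Lemma 4.** Let $M_i=\langle h_i\rangle$.

(a) If $g\ge0$, then $\langle|\mathcal Kg|\rangle\le\Gamma\langle g\rangle$.

(b) $M_i\ge0$, with equality exactly when $v$ is constant on $\mathcal C_i$. Moreover, $\mathcal Kh_i=M_iF_i$ for an analytic function $F_i$ with $F_i(0)=0$ and $\langle|F_i|\rangle\le\Gamma/6$.

(c) If $M_i>0$, then $\langle\ln\rho(F_i)\rangle\ge\frac12\ln5$ at $\tau=1/d$.

**Lemma 5.** For $\zeta,\zeta'\in\mathbb C$, let $D(\zeta,\zeta')=\rho(\zeta')-\rho(\zeta)-\mathrm{Re}[\overline{U(\zeta)}(\zeta'-\zeta)]$. Then

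$$\tfrac12|U(\zeta)-U(\zeta')|^2\le D(\zeta,\zeta'),\tag{7}$$

$$\left|\frac{\mathrm{Im}(\bar\zeta\zeta')}{\rho(\zeta)^2}-\mathrm{Im}\big[\overline{U(\zeta)}U(\zeta')\big]\right|\le D(\zeta,\zeta').\tag{8}$$

We can now derive the main result.

**Theorem 1.** Under Assumption 1, every eigenvalue $\lambda$ of $\mathcal L$, and hence of $\hat{\mathcal L}$, satisfies

$$|\mathrm{Im}\,\lambda|\le16\,d\,(1+\kappa)\,\mathrm{Re}\,\lambda.\tag{9}$$

*Proof:* By Lemma 4(b), $M\ne0$. Scale $v$ so that $\|M\|=1$. Averaging in Lemma 3 gives $G_i:=\langle g_i\rangle=(TM)_i\ge0$. It follows from (5) that

$$\sum_i\xi_iM_iG_i+\mathcal E(M)\le a,\tag{10}$$

where both terms on the left are nonnegative. Apply $\mathcal K$ to the definition of $g_i$ and use (6). This gives

$$\sum_j\alpha_{ij}M_j(F_j-F_i)-bM_i\partial_\theta F_i=R_i,\qquad R_i:=\mathcal Kg_i-G_iF_i.\tag{11}$$

By Lemma 4, $\langle|R_i|\rangle\le\frac76\Gamma G_i$.

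*Step 1: Bounding the differences between clusters.* Fix $\tau>0$ and put

$$U_i=U(F_i),\qquad D_{ij}=\langle D(F_i,F_j)\rangle\ge0,\qquad\Phi_i=\langle\rho(F_i)\rangle-1.$$

Since $0\le\rho(\zeta)-1\le|\zeta|$, we have $0\le\Phi_i\le\Gamma/6$. Multiply (11) by $\bar U_i$, take real parts and average. The term containing $b$ vanishes, because $\mathrm{Re}(\bar U_i\partial_\theta F_i)=\partial_\theta\rho(F_i)$. As $|U_i|\le1$, we obtain

$$\sum_j\alpha_{ij}M_jD_{ij}\le\sum_j\alpha_{ij}M_j(\Phi_j-\Phi_i)+\tfrac76\Gamma G_i\le(TW)_i,$$

where $W_i=M_i(\Phi_i+\frac76\Gamma)$. The last inequality uses (6) and $\Phi_iG_i\ge0$.

Note that $\frac76\Gamma M_i\le W_i\le\frac43\Gamma M_i$. Multiplying by $\xi_iW_i$, summing and applying (5) yields

$$\mathcal D:=\sum_{i,j}p_{ij}M_iM_jD_{ij}\le\frac{a\|W\|^2}{\frac76\Gamma}\le\frac{32}{21}\,a\Gamma.\tag{12}$$

Next let $f_i=M_iU_i$. If $M_i\ge M_j$, then $f_i-f_j=M_j(U_i-U_j)+(M_i-M_j)U_i$, so

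$$|f_i-f_j|\le\sqrt{M_iM_j}\,|U_i-U_j|+|M_i-M_j|\,|U_i|.$$

If $M_i<M_j$, the same holds with $|U_j|$ as the last factor. Also $\langle|U_i|^2\rangle\le\frac12\langle|F_i|\rangle\le\Gamma/12$ for every $i$. Minkowski's inequality, together with (7), (10) and (12), gives

$$\langle\mathcal E(f)\rangle\le\Big(\sqrt{\mathcal D}+\sqrt{\mathcal E(M)\Gamma/12}\Big)^2\le\Big(\sqrt{\tfrac{32}{21}}+\sqrt{\tfrac1{12}}\Big)^2a\Gamma\le\tfrac73a\Gamma.\tag{13}$$

*Step 2: Bounding the rotation.* Define

$$\Lambda(\tau)=\sum_i\xi_iM_i^2\langle\ln\rho(F_i)\rangle.$$

Analyticity gives $\partial_\theta F_i=-\iota\,\partial_\tau F_i$, and therefore

$$\frac{\mathrm{Im}(\bar F_i\partial_\theta F_i)}{\rho(F_i)^2}=-\partial_\tau\ln\rho(F_i).$$

Multiply (11) by $\xi_iM_i\bar F_i/\rho(F_i)^2$, take imaginary parts, average and sum over $i$. The result is

$$b\Lambda'(\tau)=\sum_i\xi_iM_i\left\langle\frac{\mathrm{Im}(\bar F_iR_i)}{\rho(F_i)^2}\right\rangle-\sum_{i,j}p_{ij}M_iM_j\left\langle\frac{\mathrm{Im}(\bar F_iF_j)}{\rho(F_i)^2}\right\rangle.$$

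Since $|\zeta|/\rho(\zeta)^2\le\frac12$, (10) bounds the modulus of the first sum by $\frac7{12}a\Gamma$. By (8), the second sum differs from $\langle\mathcal J(f)\rangle$ by at most $\mathcal D$. Apply (3) for each $\theta$, and then use (12) and (13):

$$|b|\,|\Lambda'(\tau)|\le\Big(\tfrac7{12}+\tfrac{32}{21}+\tfrac73\kappa\Big)a\Gamma\le\frac{14e}{3}\,\frac{(1+\kappa)a}{\tau^2}.\tag{14}$$

*Step 3: Using the cluster size.* Since $F_i(0)=0$, we have $\Lambda(\tau)\to0$ as $\tau\to\infty$. Lemma 4(c) and $\|M\|=1$ give $\Lambda(1/d)\ge\frac12\ln5$. Integrating (14) over $[1/d,\infty)$ yields

$$|b|\le\frac{28e}{3\ln5}\,d(1+\kappa)a\le16\,d(1+\kappa)a.\qquad∎$$

**Remark 1.** Theorem 1 strengthens the positivity in Lemma 2 to the lower bound $\mathrm{Re}\,\lambda\ge|\lambda|/(17d(1+\kappa))$. It needs no connectivity, balance or symmetry of $\mathcal G$. The constant 16 has not been optimized, and for small networks the bound of [5] is better.

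### B. Clusters of Two Agents

Write $\kappa=\cot\varepsilon$ with $0<\varepsilon\le\pi/2$. Then $\varepsilon$ is the angle between the sector of the quotient graph and the imaginary axis. For clusters of two agents, at least half of this angle remains.

**Theorem 2.** Under Assumption 1 with $d\le2$, every $\lambda\in\sigma(\mathcal L)$ satisfies

$$|\mathrm{Im}\,\lambda|\le\cot(\varepsilon/2)\,\mathrm{Re}\,\lambda=\big(\kappa+\sqrt{1+\kappa^2}\big)\mathrm{Re}\,\lambda.$$

*Proof:* Let $y_i$ be the difference of the two entries of $v$ in $\mathcal C_i$, with $y_i=0$ for a cluster of one agent. Then $y\ne0$. Subtracting the equations (4) within each cluster gives

$$\lambda y_i=\Big(\gamma_i'+\sum_j\alpha_{ij}\Big)y_i-\sum_j\mu_{ij}y_j,\tag{15}$$

where $\gamma_i'\ge0$, the $\mu_{ij}$ are real, and $|\mu_{ij}|\le\alpha_{ij}$.

Write $y_i=|y_i|e^{\iota\psi_i}$, and put

$$\chi_{ij}=\psi_j-\psi_i+\varepsilon/2,\qquad Y_{ij}=p_{ij}|y_i||y_j|,\qquad X=\sum_{i,j}p_{ij}|y_i|^2.$$

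Balance implies $\sum Y_{ij}\le X$. By (3), $\mathrm{Re}[e^{\iota\varepsilon}(\mathcal E(f)-\iota\mathcal J(f))]\ge0$ for every $f$. Taking $f_i=|y_i|e^{2\iota\psi_i}$ in (2) gives $\sum Y_{ij}\cos2\chi_{ij}\le X\cos\varepsilon$. Hence $\sum Y_{ij}\cos^2\chi_{ij}\le X\cos^2(\varepsilon/2)$, and the Cauchy–Schwarz inequality yields

$$\sum Y_{ij}|\cos\chi_{ij}|\le X\cos(\varepsilon/2).$$

Now multiply (15) by $e^{\iota\varepsilon/2}\xi_i\bar y_i$ and sum:

$$\mathrm{Re}(e^{\iota\varepsilon/2}\lambda)\,\|y\|^2\ge X\cos(\varepsilon/2)-\sum Y_{ij}|\cos\chi_{ij}|\ge0.$$

The same holds for $\bar\lambda$, which proves the claim. ∎

**Remark 2.** The following graph separates these theorems from the earlier bounds. Take clusters $\mathcal C_i=\{i,i'\}$ for $i=1,\ldots,N$, with $N\ge2$. For $i<N$, set

$$w_{i,i+1}=w_{i',(i+1)'}=2,\qquad w_{i+1,i}=w_{(i+1)',i'}=1,$$

and add $w_{N,N'}=w_{1',1}=1$. The quotient graph is a two-way path, so $\kappa=0$. Theorem 2 gives $|\mathrm{Im}\,\lambda|\le\mathrm{Re}\,\lambda$ for every $N$.

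The full graph has a cycle through all agents that includes one-way links. The bounds of [5], [7] and the maximum-affinity bound of [8] therefore give only $\cot(\pi/2N)$. Its left null vector has entries $1$ at $i$ and $2^i-1$ at $i'$. For $f_i=e^{2\pi\iota i/(N+1)}$ and $f_{i'}=1$, the ratio $\mathcal J/\mathcal E$ of the full graph equals $\frac{N+1}{3N-1}\cot\frac{\pi}{N+1}$. Thus its essential phase [11] also tends to $\pi/2$.

### C. Limits to Further Improvement

Let $\mathbb H$ be a weakly connected unweighted digraph without self-loops. Let $\mathfrak G(\mathbb H,d)$ be the class of graphs that satisfy Assumptions 1 and 2, have $d$ agents in every cluster, and whose quotient graph has exactly the edges of $\mathbb H$. Define

$$\Theta(\mathbb H,d)=\sup\left\{\frac{|\mathrm{Im}\,\lambda|}{\mathrm{Re}\,\lambda}:\ \lambda\in\sigma(\hat{\mathcal L}),\ \mathcal G\in\mathfrak G(\mathbb H,d)\right\}.$$

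**Theorem 3.** Let $d\ge2$, and let the longest directed cycle of $\mathbb H$ have length $c\ge2$. Then

$$\frac{cd}4\le\cot\frac{\pi}{cd}\le\Theta(\mathbb H,d)\le11cd,\qquad\Theta(\mathbb H,2)=\cot\frac{\pi}{2c}.$$

*Proof:* Lemma 1 gives $1+\kappa\le1+\cot(\pi/c)\le2c/3$ and $\varepsilon\ge\pi/c$. The upper bounds follow from Theorems 1 and 2.

For the lower bound, join the $cd$ agents of the clusters on a longest cycle by a directed ring with unit weights that winds $d$ times around that cycle. This graph satisfies Assumption 1. Let $\omega=e^{2\pi\iota/(cd)}$. Assigning successive powers of $\omega$ along the ring, and zero elsewhere, gives an eigenvector with eigenvalue $1-\omega$ or its conjugate. This eigenvector is not constant on the clusters, so $1-\omega\in\sigma(\hat{\mathcal L})$. Its ratio is $\cot(\pi/cd)$.

Now add weight $\eta>0$ to every possible link inside a cluster, and to every possible link lying over an edge of $\mathbb H$. The new graph belongs to $\mathfrak G(\mathbb H,d)$, and $\hat{\mathcal L}$ depends continuously on $\eta$. Letting $\eta\to0$ proves the lower bound. Finally, $\tan x\le4x/\pi$ on $[0,\pi/4]$ gives $\cot(\pi/cd)\ge cd/4$. ∎

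When $\mathbb H$ is a directed cycle and $c\to\infty$, the same rings show that the constant in (9) cannot be smaller than 1.

The criterion in [1] uses only the eigenvalues of the quotient Laplacian and of $\mathcal L$. One might hope that $\kappa$ could likewise be replaced by a sector containing the eigenvalues of the quotient graph. The next result, proved in the Appendix, rules this out.

**Proposition 1.** For every integer $m\ge2$ and every $\eta\in(0,1)$, there is a strongly connected graph that satisfies Assumption 1, has two agents in each cluster, and has the following properties:

(a) Every nonzero eigenvalue of the quotient Laplacian lies within distance $\eta$ of $1$.

(b) $\hat{\mathcal L}$ has an eigenvalue within distance $\eta$ of $1-e^{\iota\pi/m}$.

As $\eta\to0$, the arguments in (a) tend to zero. The ratio $|\mathrm{Im}\,\lambda|/\mathrm{Re}\,\lambda$ in (b) tends to $\cot(\pi/2m)$, which is arbitrarily large.

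## IV. Group Consensus with Arbitrary Coupling Strengths

In [1], one threshold on $\delta$ guarantees group consensus, and a second guarantees an explicit limit pattern. The sectors above give a condition under which both can be dropped.

### A. Consensus States

The zero eigenvalue of a Laplacian is semisimple [6]. Let $\mathcal P$ be the projector onto $\ker\mathcal L$ along the range of $\mathcal L$.

**Theorem 4.** Let Assumptions 1 and 2 hold. Put $\Theta=16d(1+\kappa)$, or $\Theta=\kappa+\sqrt{1+\kappa^2}$ if $d\le2$. Suppose that $A-\zeta BK$ is Hurwitz for every $\zeta\ne0$ with $|\mathrm{Im}\,\zeta|\le\Theta\,\mathrm{Re}\,\zeta$. Then, for every $\delta>0$, the MAS (1) achieves group consensus and

$$x(t)-(\mathcal P\otimes e^{At})x(0)\to0.\tag{16}$$

*Proof:* By Theorems 1 and 2, $A-\delta\lambda BK$ is Hurwitz for every nonzero $\lambda\in\sigma(\mathcal L)$. Lemma 2 gives group consensus. The component $((I-\mathcal P)\otimes I_n)x(t)$ evolves under a Hurwitz matrix, and the other component equals $(\mathcal P\otimes e^{At})x(0)$. ∎

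The limit in (16) is the pattern obtained for large $\delta$ in [1, Theorem 3].

### B. Example: Harmonic Oscillators

Consider the agents simulated in [1],

$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$

The gain of [1] is $K=B^TP$, where $P>0$ solves $PA+A^TP-PBB^TP=-Q$. For $Q=qI$ with $q>0$, it is $K=[k_1,k_2]$ with

$$k_1=\sqrt{1+q}-1,\qquad k_2=\sqrt{k_1^2+4k_1}.$$

Put $\Theta_q=k_2/k_1$. As $q\to0$, $\Theta_q\sim\sqrt{8/q}$.

**Theorem 5.** Let $\mathbb H$, $c$ and $d$ be as in Theorem 3. With the gain above, the oscillators achieve group consensus for all $\delta>0$ and all $\mathcal G\in\mathfrak G(\mathbb H,d)$ if and only if $\Theta(\mathbb H,d)\le\Theta_q$. In particular, this holds if $cd\le\Theta_q/11$ and fails if $cd>4\Theta_q$. For $d=2$, it holds if and only if $\cot(\pi/2c)\le\Theta_q$.

*Proof:* By the Routh–Hurwitz criterion, a complex polynomial $s^2+\beta_1s+\beta_0$ is Hurwitz exactly when

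$$\mathrm{Re}\,\beta_1>0\quad\text{and}\quad\mathrm{Re}\,\beta_1\cdot\mathrm{Re}(\beta_1\bar\beta_0)>(\mathrm{Im}\,\beta_0)^2.$$

The characteristic polynomial of $A-\delta\lambda BK$ is $s^2+\delta\lambda k_2s+1+\delta\lambda k_1$. For $\lambda=a+\iota b$ with $a>0$, the criterion becomes

$$k_2^2a\,(a+\delta k_1|\lambda|^2)>k_1^2b^2.\tag{17}$$

This holds for all $\delta>0$ if and only if $|b|\le\Theta_qa$. Lemma 2 and Theorem 3 complete the proof. ∎

Theorem 5 concerns the Riccati gain. Pure velocity coupling, with $k_1=0$ and $k_2>0$, satisfies (17) whenever $a>0$.

**Remark 3.** The simulation in [1] uses $q=1$, for which $\Theta_1\approx3.264$. Since $\cot(\pi/10)\approx3.078$ and $\cot(\pi/12)\approx3.732$, the class $\mathfrak G(\mathbb H,2)$ needs no threshold exactly when $c\le5$, however many clusters there are.

The simulated graph has five clusters of two agents, so (16) holds on it for every $\delta>0$. The five distinct states reported in [1] for the smaller coupling strength are therefore a slow transient. They eventually merge into the three states reported for the larger one. For this ten-agent graph, the same conclusion follows from [5] and (17). The theorems of [1] are unaffected.

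## V. Conclusions

Under common influence, the quotient graph and the cluster size confine all Laplacian eigenvalues to a sector. For a fixed quotient topology with longest cycle $c\ge2$ and clusters of size $d\ge2$, the worst angular distance from the imaginary axis is of order $1/(cd)$, and it equals $\pi/(2c)$ for $d=2$. A sector containing the eigenvalues of the quotient graph gives no such guarantee. The exact value of $\Theta(\mathbb H,d)$ for $d\ge3$ is not determined here. In particular, it remains open whether the ring value $\cot(\pi/cd)$ is always the worst case.

## Appendix

### A. Proof of Lemma 4

Put $r=|z|=e^{-\tau}$. Parseval's identity gives $\langle|1-z|^{-2}\rangle=1/(1-r^2)$.

(a) The function $\mathcal Kg$ is $2e$ times the normalized convolution, in $\theta$, of $g$ with

$$H(z)=\sum_{\nu\ge1}(1-\nu^2)z^\nu=-\frac{z^2}{(1-z)^2}\Big(1+\frac2{1-z}\Big).$$

Since $r(3-r)\le1+r$,

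$$\langle|H|\rangle\le\frac{r^2(3-r)}{(1-r^2)(1-r)}\le\frac r{(1-r)^2}=\frac1{4\sinh^2(\tau/2)}\le\frac1{\tau^2}.$$

This proves (a).

(b) If $v$ is constant on $\mathcal C_i$, then $h_i$ is a sinusoid. In that case $M_i=0$ and $\mathcal Kh_i=0$, and we take $F_i=0$.

Otherwise, the convex hull of $\{v_l:l\in\mathcal C_i\}$ is a polygon with $m\le d$ sides, a segment being counted as two sides. Let the sides have lengths $s_k>0$ and outer normals $\omega_k=e^{\iota\theta_k}$. Between consecutive normals, $h_i''+h_i=0$. At $\theta_k$, the derivative $h_i'$ jumps by $s_k$; this is the standard description of a polygon by its support function [12]. Hence

$$(1-\nu^2)\hat h_i(\nu)=\frac1{2\pi}\sum_ks_k\omega_k^{-\nu}.$$

Taking $\nu=0$ shows that $M_i>0$ and that the numbers $\beta_k=s_k/(2\pi M_i)$ sum to one. Taking $\nu=1$ gives $\sum_k\beta_k/\omega_k=0$. Therefore

$$\frac{F_i(z)}{2e}=\sum_k\beta_k\frac z{\omega_k-z}=\sum_k\beta_k\frac{(z/\omega_k)^2}{1-z/\omega_k}.\tag{18}$$

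Apply the Cauchy–Schwarz inequality to the second expression, and use $1-r^2\ge2\tau r$ and $\tau e^{-\tau}\le1/e$:

$$\frac{\langle|F_i|\rangle}{2e}\le\frac{r^2}{\sqrt{1-r^2}}\le\frac{(\tau e^{-\tau})^{3/2}}{\sqrt2\,\tau^2}\le\frac1{6\tau^2}.$$

(c) By the first expression in (18), $F_i(z)\prod_k(\omega_k-z)/(2e)$ is a polynomial of degree $m$ whose leading coefficient has modulus one. Jensen's formula gives $\langle\ln|z-\zeta|\rangle=\ln\max(r,|\zeta|)$ for every $\zeta$. Applying it to each linear factor yields

$$\langle\ln|F_i|\rangle\ge\ln(2e)-m\tau.$$

At $\tau=1/d$, the right side is at least $\ln2$. The function $x\mapsto\frac12\ln(1+e^{2x})$ is convex and increasing, so Jensen's inequality proves (c). ∎

### B. Proof of Lemma 5

Abbreviate $\rho=\rho(\zeta)$ and $\rho'=\rho(\zeta')$, and similarly $U$ and $U'$. The vectors $(1/\rho,U)$ and $(1/\rho',U')$ in $\mathbb R\times\mathbb C$ have unit length. Thus

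$$D(\zeta,\zeta')=\rho'\Big(1-\frac1{\rho\rho'}-\mathrm{Re}(\bar UU')\Big)=\frac{\rho'}2\Big[\Big(\frac1\rho-\frac1{\rho'}\Big)^2+|U-U'|^2\Big].$$

Since $\rho'\ge1$, this gives (7). The left side of (8) equals

$$\rho'\Big|\frac1\rho-\frac1{\rho'}\Big|\,|\mathrm{Im}(\bar UU')|.$$

Here $|\mathrm{Im}(\bar UU')|=|\mathrm{Im}[\bar U(U'-U)]|\le|U'-U|$. The inequality $xy\le(x^2+y^2)/2$ now gives (8). ∎

### C. Proof of Proposition 1

The quotient graph will be a cycle of length $m$ with detours of small total weight. The detours are chosen to move its nonzero Laplacian eigenvalues close to $1$.

*The weights.* For $\beta\in(0,1)$, let

$$E_0(z)=\eta+(1-\eta)(1-\beta z)(1+z+\cdots+z^{m-1}).$$

Then $E_0(0)=1$ and

$$1-\frac{(1-z)E_0(z)}{1-\beta z}=(1-\eta)z^m+\frac{\eta(1-\beta)z}{1-\beta z}.\tag{19}$$

As $\beta\to1$, $E_0$ tends to $1-(1-\eta)z^m$. This limit has no zeros in $|z|\le R$ for some $R>1$. Fix $\beta>1/R$ so close to $1$ that $E_0$ has no zeros in this disc either.

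Let $\varphi$ be a Taylor polynomial of $\ln E_0$ with $\varphi(0)=0$, and set $E=(1+\varphi/\nu)^\nu$. Choose first the degree of $\varphi$ and then the integer $\nu$ large. Then $E$ is a real polynomial with $E(0)=1$ and no zeros in $|z|\le1/\eta$, and $\Delta=\max_{|z|=R}|E-E_0|$ is as small as desired. Define $b_1,b_2,\ldots$ by

$$\sum_{k\ge1}b_kz^k=1-\frac{(1-z)E(z)}{1-\beta z}.$$

By Cauchy's estimates, $b_k$ differs from the corresponding coefficient of (19) by at most

$$(1+R)\,\Delta\,\beta^k\sum_{j\ge0}(\beta R)^{-j}.$$

For small $\Delta$, this is less than $\eta(1-\beta)\beta^{k-1}$ for every $k$. Hence all $b_k>0$ and $b_m>1-\eta$. Setting $z=1$ gives $\sum_kb_k=1$. Since $E$ is a polynomial, there is an $N>m$ such that $b_{k+1}=\beta b_k$ for all $k\ge N$.

*The quotient graph.* Define an $N\times N$ stochastic matrix $S$ by the nonzero entries

$$S_{1k}=b_k\ \ (k<N),\qquad S_{1N}=\frac{b_N}{1-\beta},$$

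$$S_{k,k-1}=1\ \ (1<k<N),\qquad S_{N,N-1}=1-\beta,\qquad S_{NN}=\beta.$$

Taking the Schur complement of the triangular block indexed by $2,\ldots,N$ gives

$$\det(I-zS)=(1-\beta z)\Big(1-\sum_{k\ge1}b_kz^k\Big)=(1-z)E(z).$$

Thus every eigenvalue of $S$ other than $1$ has modulus less than $\eta$.

*The full graph.* Let $\mathcal L=I_{2N}-[S_{ij}X_{ij}]$, with the $2\times2$ blocks

$$X_{1m}=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad X_{1j}=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}\ \ (j\ne m),\qquad X_{ij}=I_2\ \ (i>1).$$

This is a Laplacian satisfying Assumption 1. Its quotient Laplacian is $I-S$, which proves (a). Every agent has paths to and from $\mathcal C_1$, and the two agents of $\mathcal C_1$ are linked in both directions because $b_1>0$. Hence the graph is strongly connected.

On the difference of the two entries of a cluster, the three kinds of blocks act as $-1$, $0$ and $1$. Therefore $\hat{\mathcal L}=I-\hat S$, where $\hat S$ agrees with $S$ except in its first row, whose only nonzero entry is $\hat S_{1m}=-b_m$. The matrix $\hat S$ is block lower triangular, and its leading $m\times m$ block has characteristic polynomial $s^m+b_m$. It follows that $1-b_m^{1/m}e^{\iota\pi/m}\in\sigma(\hat{\mathcal L})$. Since $1-\eta<b_m^{1/m}<1$, this proves (b). ∎

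## References

[1] Z. Liu and W. S. Wong, "Group consensus of linear multi-agent systems under nonnegative directed graphs," arXiv:2102.02118, 2021.

[2] W. Lu, B. Liu, and T. Chen, "Cluster synchronization in networks of coupled non-identical dynamical systems," arXiv:0912.2418, 2009.

[3] Y. Han, W. Lu, and T. Chen, "Achieving cluster consensus in continuous-time networks of multi-agents with inter-cluster non-identical inputs," arXiv:1405.4447, 2014.

[4] M. T. Schaub, N. O'Clery, Y. N. Billeh, J.-C. Delvenne, R. Lambiotte, and M. Barahona, "Graph partitions and cluster synchronization in networks of oscillators," *Chaos*, vol. 26, 094821, 2016.

[5] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, pp. 167–184, 1946.

[6] R. Agaev and P. Chebotarev, "On the spectra of nonsymmetric Laplacian matrices," *Linear Algebra Appl.*, vol. 399, pp. 157–168, 2005.

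[7] R. B. Kellogg and A. B. Stephens, "Complex eigenvalues of a non-negative matrix with a specified graph," *Linear Algebra Appl.*, vol. 20, pp. 179–187, 1978.

[8] N. Ohga, S. Ito, and A. Kolchinsky, "Thermodynamic bound on the asymmetry of cross-correlations," *Phys. Rev. Lett.*, vol. 131, 077101, 2023.

[9] G.-H. Xu, A. Kolchinsky, J.-C. Delvenne, and S. Ito, "Thermodynamic geometric constraint on the spectrum of Markov rate matrices," *Phys. Rev. Lett.*, vol. 135, 257102, 2025.

[10] A. Kolchinsky, N. Ohga, and S. Ito, "Cycle affinity and winding localize eigenvalues of Markov generators," arXiv:2605.15884, 2026.

[11] D. Wang, W. Chen, and L. Qiu, "Synchronization of diverse agents via phase analysis," arXiv:2211.04261, 2022.

[12] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
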